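\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ex}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\Hil}{\mathcal H}
\newcommand{\Ker}{\mathbb K}
\newcommand{\Cs}{C_\star}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dv}{div}

\title{The sharp minimax constant of spectrally-truncated\\ kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amini computed the maximum risk of spectrally-truncated kernel ridge regression (KRR) over the unit ball of a reproducing kernel Hilbert space, and deduced that truncation improves on the full KRR. We replace this comparison with one estimator by a sharp comparison with all linear estimators. For every kernel, design, sample size, noise level and rank budget $r$, a tuned truncated KRR of rank at most $r$ has maximum risk within a factor $\Cs=1.32\ldots$ of that of the best linear estimator of rank at most $r$. The constant is determined by a Volterra equation and cannot be lowered, even for the Gaussian kernel on the line. Under Gaussian noise, the same sharp constant holds against all estimators once eighty eigenvalues exceed four times the linear minimax risk, and the constant $5/3$ holds unconditionally. We also find the cost of using only one of the two regularizations. For truncation alone, the sharp constant is $3.01\ldots$. For the ridge penalty alone, it is $(1+o(1))(n/16)^{1/3}$, and this is also the largest factor by which truncation can improve the optimally tuned KRR on $n$ samples.
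\end{abstract}

\section{Introduction}

Consider the fixed design regression model
\begin{align}\label{eq:model}
y_i=f^*(x_i)+w_i,\quad i=1,\dots,n,\qquad \ex w=0,\quad \cov(w)=\sigma^2I_n,
\end{align}
where $\sigma>0$ and $f^*$ lies in the unit ball $\mathbb B_\Hil$ of a reproducing kernel Hilbert space (RKHS) $\Hil$ with kernel $\Ker$. Kernel ridge regression (KRR) minimizes $\frac1n\sum_i(y_i-f(x_i))^2+\lambda\|f\|_\Hil^2$ over $\Hil$. Its fitted values are $K(K+\lambda I)^{-1}y$, where $K=\frac1n(\Ker(x_i,x_j))$. To save computation, $K$ is often replaced by a matrix of low rank. The Nystr\"om method~\cite{bach,alaoui,rudi} and sketching~\cite{yang} do so while keeping the rate of convergence.

The spectrally-truncated KRR (ST-KRR) keeps the $k$ leading eigenpairs of $K$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues, and put $\mu_{n+1}=0$ and $\gamma=\sigma^2/n$. The main theorem of Amini~\cite{amini} states that the maximum empirical mean-squared error of this estimator over $\mathbb B_\Hil$ equals
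\begin{align}\label{eq:M}
M(k,\lambda)=\max\Big\{\max_{i\le k}h(\lambda;\mu_i),\ \mu_{k+1}\Big\}
+\gamma\sum_{i\le k}\Big(\frac{\mu_i}{\mu_i+\lambda}\Big)^2,
\qquad h(\lambda;\mu)=\frac{\lambda^2\mu}{(\mu+\lambda)^2}.
\end{align}
The ``free lunch'' of~\cite{amini} is the consequence that, for $k$ above a threshold and $\mu_{k+1}>0$, one has $\min_\lambda M(k,\lambda)<\min_\lambda M(n,\lambda)$. The identity~\eqref{eq:M} is exact, but this optimality statement is qualitative and involves a single competitor. It leaves open how large the gain can be, and how much more a different estimator of the same rank could gain.

Several results bear on these questions. Truncation improves the rate for targets that are much smoother than a generic element of $\Hil$~\cite{abf}. Target by target, truncation without a ridge penalty is within a factor $4$ of ridge regression, and can be arbitrarily better~\cite{dhillon}. Kim et al.~\cite{kim} prove a comparison of this type with all monotone spectral filters, under Gaussian random design and with an unspecified constant. For the maximum risk, the best linear estimator is that of Pinsker~\cite{pinsker}; see also~\cite{speckman}. It is compared with the cubic smoothing spline in~\cite{carter}. The closest work to ours is that of Donoho, Liu and MacGibbon~\cite{dlm}. On a class of sets that includes all ellipsoids, they show that under Gaussian noise the best linear estimator is within a factor $1.25$ of the minimax risk, and the best truncated series estimator is within a factor $4.44$. Since the latter is a limit of ST-KRR as $\lambda\to0$, the factor $4.44$ applies to ST-KRR. It is the best earlier constant we know that holds for all kernels.

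Here we find the exact worst-case efficiency of ST-KRR. At every rank budget, it is within a factor $\Cs=1.32\ldots$ of the best linear estimator, and no smaller factor is valid (Theorem~\ref{thm:main}). The competitors include every realization of a Nystr\"om, sketched or random feature KRR of that rank. The guarantee is achieved by a one-parameter rule, which discards the eigenvalues not exceeding $\lambda/4$.

We then allow nonlinear competitors. The factor $4.44$ drops to $5/3$ for all problems, and to the sharp value $\Cs$ under a condition that typically holds for large $n$ (Theorem~\ref{thm:all}).

Finally, we measure what each regularization contributes (Theorem~\ref{thm:single}). Without the ridge penalty, the sharp constant rises to $3.01\ldots$. Without truncation there is no constant: the largest possible free lunch is asymptotic to $(n/16)^{1/3}$.

\section{Preliminaries}

We assume $K\ne0$, but do not need $K$ to be invertible. Let $u_1,\dots,u_n$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_n$. As $f^*$ ranges over $\mathbb B_\Hil$, the vector $\theta^*=(f^*(x_i))/\sqrt n$ ranges over the ellipsoid $\{K^{1/2}v:\|v\|\le1\}$. We identify an estimator $\widehat f$ with $\widehat\theta=(\widehat f(x_i))/\sqrt n$. Its \emph{maximum risk} is the supremum of $\ex\|\widehat\theta-\theta^*\|^2$ over the ellipsoid. For a linear estimator $\widehat\theta=\Psi y/\sqrt n$, the bias--variance decomposition shows that this is
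\begin{align}\label{eq:linear}
\|(I-\Psi)K^{1/2}\|_\op^2+\gamma\|\Psi\|_F^2 .
\end{align}
ST-KRR has $\Psi=\sum_{i\le k}\frac{\mu_i}{\mu_i+\lambda}u_iu_i^\top$, which gives~\eqref{eq:M}. We allow $k=0$, the zero estimator, which is also the limit as $\lambda\to\infty$. For a rank budget $r\in\{1,\dots,n\}$, the two quantities to be compared are
\begin{align*}
S_r:=\min_{k\le r}\ \inf_{\lambda>0}M(k,\lambda),\qquad
L_r:=\text{the infimum of~\eqref{eq:linear} over all $\Psi$ of rank at most $r$.}
\end{align*}
If $\Psi$ is random and independent of the noise, as in randomized sketching, Jensen's inequality shows that the maximum risk is still at least $L_n$.

\subsection{The linear benchmark}
The following is Pinsker's calculation~\cite{pinsker} with a rank constraint added. Let
\begin{align}\label{eq:ell}
\ell(t):=t+\gamma\sum_{i:\,\mu_i>t}\big(1-\sqrt{t/\mu_i}\big)^2,\qquad t\ge0 .
\end{align}

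\begin{lemma}\label{lem:linear}
The function $\ell$ has a unique minimizer $t_r$ on $[\mu_{r+1},\infty)$. It is positive, and $L_r=\ell(t_r)$. Moreover, with $s_i=\sqrt{t_n/\mu_i}$ and sums over $\{i:\mu_i>t_n\}$,
\begin{align}\label{eq:stationary}
t_n=\gamma\sum s_i(1-s_i),\qquad L_n=\gamma\sum(1-s_i).
\end{align}
\end{lemma}

\section{Main results}

We have $h(\lambda;\mu)\le\lambda/4$, with equality at $\mu=\lambda$. Hence the ST-KRR that keeps the eigenvalues above $b$ and uses $\lambda=4b$ has maximum risk at most
\begin{align}\label{eq:G}
G(b):=b+\gamma\sum_{i:\,\mu_i>b}\Big(\frac{\mu_i}{\mu_i+4b}\Big)^2 .
\end{align}

\begin{definition}\label{dfn:tuned}
Let $b$ minimize $G$ over $[t_r,\,1.6\,t_r]$. The \emph{tuned ST-KRR with budget $r$} is the ST-KRR with $k=\#\{i:\mu_i>b\}$ and $\lambda=4b$.
\end{definition}

A minimizer exists because $G$ is lower semicontinuous, and $k\le r$ because $b\ge\mu_{r+1}$. As in~\cite{amini}, the tuning depends only on the eigenvalues and on $\gamma$.

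To define the constant, write $(g_1*g_2)(x)=\int_0^xg_1(x-u)g_2(u)\,du$, and let
\begin{align*}
\kappa(x):=(1+4e^{-2x})^{-2},\qquad \varphi(x):=(1-e^{-x})^2,\qquad x\ge0 .
\end{align*}
These are the summands of~\eqref{eq:G} and~\eqref{eq:ell} on a logarithmic scale. Let $p$ be the continuous function, and $T$ the smallest positive number, such that
\begin{align}\label{eq:constant}
\kappa*p=\varphi,\qquad \int_0^Te^{2u}p(u)\,du=1,
\qquad\text{and set}\qquad \Cs:=\Big(\int_0^Tp(u)\,du\Big)^{-1}.
\end{align}
Lemma~\ref{lem:volterra} shows that these are well defined and that $1.32<\Cs<1.33$.

\begin{theorem}\label{thm:main}
Consider model~\eqref{eq:model}.
\begin{enumerate}
\item[(a)] For every kernel, design, $n$, $\sigma$ and $r$, the tuned ST-KRR with budget $r$ has maximum risk at most $\Cs L_r$. In particular,
\begin{align*}
L_r\le S_r\le\Cs L_r .
\end{align*}
\item[(b)] The constant is sharp, however $k$ and $\lambda$ are chosen. Fix $\sigma=1$ and any kernel $\Ker(x,x')=\Ker_0(x-x')$ on $\reals$ with $\Ker_0(0)=1$ and $\Ker_0(z)\to0$ as $|z|\to\infty$. Then the supremum of $S_n/L_n$ over all $n$ and all designs equals $\Cs$.
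\end{enumerate}
\end{theorem}

Part (a) makes no assumption on the decay of the spectrum. Part (b) applies to each Gaussian and each Mat\'ern kernel.

The search in Definition~\ref{dfn:tuned} can be skipped at a small cost: the choice $b=1.44\,t_r$ gives $G(b)\le1.44\,L_r$. Indeed, for $z=\sqrt{b/\mu}<1$ we have
$(\frac65-z)(1+4z^2)-1=(1-z)(4z^2-\frac45z+\frac15)\ge0$, so that $\mu/(\mu+4b)\le\frac65(1-\sqrt{t_r/\mu})$.

\subsection{Comparison with all estimators}
For Gaussian noise, let $R$ be the infimum of the maximum risk over all measurable estimators.

\begin{theorem}\label{thm:all}
Let $w\sim N(0,\sigma^2I_n)$. The tuned ST-KRR with budget $n$ always has maximum risk at most $\frac53R$. If $n\ge80$ and $\mu_{80}\ge4L_n$, its maximum risk is at most $\Cs R$. The supremum of $S_n/R$ over problems satisfying this condition equals $\Cs$.
\end{theorem}

Since $\ell(t)\le t+\gamma\tr(K)/t$, we have $L_n\le2\sqrt{\gamma\tr K}$. For a bounded kernel and fixed $\sigma$, the condition therefore holds for all large $n$, provided $\mu_{80}$ stays away from zero. We do not know whether it can be dropped. Without it, the best constant lies between $\Cs$ and $5/3$.

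\subsection{How much does each regularization contribute?}
Let
\begin{align*}
P:=\min_{0\le k\le n}(\mu_{k+1}+\gamma k),\qquad F:=\inf_{\lambda>0}M(n,\lambda).
\end{align*}
These are the best maximum risks of truncation alone (projection on leading eigenvectors) and of the full KRR. The ratio $F/S_n$ is the size of the free lunch.

\begin{theorem}\label{thm:single}
With suprema over all kernels, designs and noise levels, the following hold.
\begin{enumerate}
\item[(a)] Let $\alpha=2.357\ldots$ be the root of $\alpha-\log\alpha=3/2$ in $(1,\infty)$. When $n$ also varies,
\begin{align*}
\sup\frac P{L_n}=\Big(\frac{\alpha}{\alpha-1}\Big)^2=3.01\ldots .
\end{align*}
\item[(b)] For each fixed $n\ge2$,
\begin{align*}
\Big(\frac n{16}\Big)^{1/3}-1\;\le\;\sup\frac F{S_n}\;\le\;\sup\frac F{L_n}\;\le\;\Big[\Big(\frac n{16}\Big)^{1/6}+\frac32\Big]^2 .
\end{align*}
\end{enumerate}
\end{theorem}

Thus the free lunch can change the order of the maximum risk over $\mathbb B_\Hil$ itself, with no extra smoothness of the target. To first order, the largest gain that truncation can achieve over KRR is the largest that any linear estimator can achieve.

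\subsection{Approximate eigendecompositions}
The guarantee does not depend on computing eigenvectors of $K$. A Nystr\"om approximation $\widehat K$ satisfies $0\preceq\widehat K\preceq K$, and its spectral error can be controlled by leverage score sampling~\cite{alaoui,musco}. Truncating $\widehat K$ in place of $K$ costs at most that error.

\begin{corollary}\label{cor:nystrom}
Let $0\preceq\widehat K\preceq K$ with $\widehat K\ne0$. The linear estimator obtained by applying Definition~\ref{dfn:tuned} to $\widehat K$ has maximum risk over $\mathbb B_\Hil$ at most $\Cs L_r+\|K-\widehat K\|_\op$.
\end{corollary}

\section{An example}\label{sec:example}

The lower bound in Theorem~\ref{thm:single}(b) is achieved by the Gaussian kernel when the covariates are the standard basis vectors of $\reals^n$. Then $nK=(1-c)I+c\mathbf 1\mathbf 1^\top$, where the bandwidth can produce any $c\in(0,1)$. Ratios of risks do not change when $K$ and $\gamma$ are multiplied by the same number. By choosing the bandwidth and $\sigma$, we may therefore assume
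\begin{align*}
\mu_1=a:=(4n)^{1/3},\qquad \mu_2=\dots=\mu_n=1,\qquad\gamma=1/2 .
\end{align*}
Taking $k=1$ and $\lambda\to0$ gives $S_n\le3/2$.

The full KRR must either shrink the leading direction heavily or accumulate variance in the other $n-1$. With $v=a/(1+\lambda)$, formula~\eqref{eq:M} gives
\begin{align*}
\frac{M(n,\lambda)}a\ge\Big(\frac\lambda{a+\lambda}\Big)^2+\frac{v^2}8,
\qquad\text{where}\qquad\frac\lambda{a+\lambda}+\frac1a\ge\frac1{1+v}.
\end{align*}
The convex function $(1+v)^{-2}+v^2/8$ has its minimum $3/8$ at $v=1$. By the triangle inequality in $\reals^2$, we get $\sqrt{F/a}\ge\sqrt{3/8}-1/a$, which is positive since $a\ge2$. Hence
\begin{align}\label{eq:example}
\frac F{S_n}\ge\frac{2a}3\Big(\sqrt{3/8}-\frac1a\Big)^2\ge\frac a4-1=\Big(\frac n{16}\Big)^{1/3}-1 .
\end{align}

\section{Proof of the main result}

This section proves Theorem~\ref{thm:main}; the other results are proved in Appendix~\ref{app:proofs}. For the upper bound, we draw the threshold $b$ at random and compare $\ex G(b)$ with $\ell(t)$ one eigenvalue at a time. For the lower bound, we build a spectrum on which all the thresholds that can be drawn are equally good. Such pairs of equalizing strategies are familiar from the competitive analysis of online algorithms~\cite{karlin}. Both strategies solve Volterra equations, and we first show that the solutions are nonnegative on the required intervals.

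\begin{lemma}\label{lem:volterra}
The equations $\kappa*p=\varphi$ and $(\kappa*q)(x)=1-e^{-2x}$ have unique continuous solutions on $[0,\infty)$. Moreover:
\begin{enumerate}
\item[(a)] $p(x)\ge0$ when $e^{x}\le13/8$, and $q(x)>0$ when $e^{2x}<13/8$.
\item[(b)] The number $T$ in~\eqref{eq:constant} exists, $e^{2T}<1.6$, and $1.32<\Cs<1.33$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be continuously differentiable with $\psi(0)=0$. Both sides of $\kappa*g=\psi$ vanish at zero, so applying $25\frac d{dx}-80$ gives an equivalent equation. As $\kappa(0)=1/25$, that equation is
\begin{align}\label{eq:second}
g=g_0+j*g,\qquad g_0=25\psi'-80\psi,\qquad
j(x)=80\kappa(x)-25\kappa'(x)=\frac{80e^{4x}(e^{2x}-1)}{(e^{2x}+4)^3}.
\end{align}
Its unique continuous solution is the Neumann series $g_0+j*g_0+j*j*g_0+\cdots$, which converges locally uniformly. Since $j\ge0$, we have $g\ge g_0$ on any interval $[0,x]$ on which $g_0\ge0$. For our two equations, $g_0$ is respectively
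\begin{align}\label{eq:p0}
p_0(x)=10(1-e^{-x})(13e^{-x}-8),\qquad q_0(x)=10(13e^{-2x}-8).
\end{align}
This proves (a). Part (b) is an elementary calculation, given in Appendix~\ref{app:constant}.
\end{proof}

We will also use the identity $(1-s)(1+4s^2)-\frac{25}{27}=4(s-\frac16)^2(\frac23-s)$, which gives
\begin{align}\label{eq:cubic}
\frac1{1+4s^2}\le\frac{27}{25}(1-s),\qquad 0\le s\le\frac23 .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $t=t_r$. By Lemma~\ref{lem:volterra}, $\Cs p$ is a probability density on $[0,T]$. Draw $U$ from it and put $b=te^{2U}\in[t,1.6\,t]$. By~\eqref{eq:constant}, $\ex b=\Cs t$.

An eigenvalue $\mu\le t$ contributes to neither $G(b)$ nor $\ell(t)$. An eigenvalue $\mu=te^{2x}$ with $x>0$ contributes $\gamma\varphi(x)$ to $\ell(t)$ and $\gamma V(x)$ to $\ex G(b)$, where
\begin{align*}
V(x)=\ex\big[\kappa(x-U)1\{U<x\}\big]=\Cs\int_0^{\min\{x,T\}}\kappa(x-u)p(u)\,du .
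\end{align*}
If $e^{-x}\ge8/13$, then $p\ge0$ on $[0,x]$, so $V(x)\le\Cs(\kappa*p)(x)=\Cs\varphi(x)$. If $e^{-x}\le2/3$, then the monotonicity of $\kappa$ and~\eqref{eq:cubic} give
\begin{align}\label{eq:slack}
V(x)\le\kappa(x)\le(27/25)^2\varphi(x)=1.1664\,\varphi(x)\le\Cs\varphi(x).
\end{align}
Since $8/13<2/3$, these cases cover all $x>0$. Summing over the eigenvalues, $\ex G(b)\le\Cs\ell(t)=\Cs L_r$. The minimum of $G$ over $[t,1.6\,t]$ is no larger than this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\nu$ be the measure on $[0,T]$ with density $e^{2T}q(T-x)$. The density is positive by Lemma~\ref{lem:volterra}, since $1.6<13/8$. For every $u\in[0,T]$,
\begin{align}\label{eq:equalizer}
e^{2u}+\int_u^T\kappa(x-u)\,d\nu(x)=e^{2u}+e^{2T}(\kappa*q)(T-u)=e^{2T}.
\end{align}
Multiply by $p(u)$ and integrate over $[0,T]$. By Fubini's theorem and~\eqref{eq:constant},
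\begin{align}\label{eq:dual}
1+\int\varphi\,d\nu=e^{2T}/\Cs .
\end{align}

\medskip\noindent\emph{Constructing the design:} For a large integer $N$, form a list consisting of
\begin{enumerate}
\item[(i)] the numbers $e^{2z_j}$, where $\nu([z_j,T])=j/N$, for $1\le j\le N\nu([0,T])$;
\item[(ii)] $200N$ copies of $1$;
\item[(iii)] a grid of $[4,8]$, including its endpoints, with spacing $1/\lceil\sqrt N\rceil$.
\end{enumerate}
The second group will prevent a low threshold, and the third a large $\lambda$. For each entry $m$ of the list, choose a site in $\reals$ and place $\lceil Nm\rceil$ design points there. As the sites move apart, $nK/N$ converges to a block diagonal matrix whose nonzero eigenvalues are the numbers $\lceil Nm\rceil/N$. Take the sites far enough apart, and multiply both $K$ and $\gamma=1/n$ by $n/N$. This does not change $S_n/L_n$. We now have $\gamma=1/N$, and the eigenvalues are within $2/N$ of the entries of the list, padded with zeros.

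Below, $o(1)$ refers to $N\to\infty$ and is uniform in $k$ and $\lambda$. The choice of the $z_j$ ensures that
\begin{align}\label{eq:quantile}
\Big|\frac1N\sum_jg(z_j)-\int g\,d\nu\Big|\le\frac1N
\qquad\text{for every nondecreasing }g:[0,T]\to[0,1].
\end{align}

\medskip\noindent\emph{Bounding the linear risk:} The function $\mu\mapsto(1-\mu^{-1/2})_+^2$ is bounded, Lipschitz, and zero on $[0,1]$. The list has $O(N)$ entries, of which $O(\sqrt N)$ are in group (iii). So~\eqref{eq:quantile} and~\eqref{eq:dual} give
\begin{align}\label{eq:Lupper}
L_n\le\ell(1)=1+\int\varphi\,d\nu+o(1)=e^{2T}/\Cs+o(1).
\end{align}

\medskip\noindent\emph{Bounding the risk of ST-KRR:} We claim that $M(k,\lambda)\ge e^{2T}-o(1)$ for all $k,\lambda$. Let $b$ be the first term of~\eqref{eq:M}, and $b'=b+2/N$. We may assume $b'<e^{2T}<1.6$, since the claim is otherwise immediate. As $\mu_{k+1}\le b$, every eigenvalue whose list entry exceeds $b'$ is among the $k$ retained ones.

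Since $h(\lambda;\mu)\le\mu$, we have $h(\lambda;\mu_i)\le b$ for all $i$, retained or not. Also $|\partial_\mu h|=\lambda^2|\lambda-\mu|/(\lambda+\mu)^3\le1$. Group (iii) therefore yields
\begin{align}\label{eq:grid}
h(\lambda;\mu)\le b+o(1)\qquad\text{for all }\mu\in[4,8].
\end{align}
As $h(\lambda;8)\ge2$ for $\lambda\ge8$, it follows that $\lambda<8$ for large $N$.

If $b'<1$, all of group (ii) is retained. The variance term is then at least $200/81-o(1)$, which exceeds $e^{2T}$. Otherwise $b'=e^{2u}$ for some $u\in[0,T)$. In this case $\lambda\le4e^{2u}+o(1)$: this is trivial if $\lambda\le4$, and follows from~\eqref{eq:grid} at $\mu=\lambda$ if $4<\lambda<8$. Counting only the variance from group (i), and using~\eqref{eq:quantile} and~\eqref{eq:equalizer},
\begin{align*}
M(k,\lambda)\ge e^{2u}+\frac1N\sum_{j:\,z_j>u}\kappa(z_j-u)-o(1)=e^{2T}-o(1).
\end{align*}
This proves the claim. With~\eqref{eq:Lupper} and part (a), it gives $S_n/L_n\to\Cs$.
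\end{proof}

Repeated design points are not essential here. If $\Ker_0$ is continuous and strictly positive definite, separating them slightly makes $K$ invertible and keeps the eigenvalues within the tolerance $2/N$.

\appendix

\section{Remaining proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $\Psi$ have rank at most $r$, and let $t$ be the first term of~\eqref{eq:linear}. The Eckart--Young theorem gives $t\ge\mu_{r+1}$. Also $|1-u_i^\top\Psi u_i|\sqrt{\mu_i}\le\sqrt t$ for each $i$, and $\|\Psi\|_F^2\ge\sum_i(u_i^\top\Psi u_i)^2$. So~\eqref{eq:linear} is at least $\ell(t)$. Conversely, for $t\ge\mu_{r+1}$, the matrix $\sum_{\mu_i>t}(1-\sqrt{t/\mu_i})u_iu_i^\top$ has rank at most $r$ and maximum risk at most $\ell(t)$.

As a function of $\sqrt t$, $\ell$ is continuously differentiable, strictly convex and coercive, with negative derivative at zero. So $t_r$ exists and is unique and positive. Stationarity at $t_n$ is the first equation of~\eqref{eq:stationary}. Substituting it in $\ell$ gives the second.
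\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nystrom}]
The estimator has $0\preceq\Psi\preceq I$, so
\[
\|(I-\Psi)K(I-\Psi)\|_\op\le\|(I-\Psi)\widehat K(I-\Psi)\|_\op+\|K-\widehat K\|_\op .
\]
Apply Theorem~\ref{thm:main}(a) to $\widehat K$. The value of $L_r$ for $\widehat K$ is at most that for $K$, because~\eqref{eq:linear} is monotone in $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(a)]
We follow the proof of Theorem~\ref{thm:main} with $\kappa$ replaced by $1$. The Volterra equations now have the nonnegative solutions $p=\varphi'$ and $q(x)=2e^{-2x}$. The equation for $T$ becomes $2(e^T-1-T)=1$, so $e^T=\alpha$, and the constant becomes $C_0=1/\varphi(T)=\alpha^2/(\alpha-1)^2$.

Let $U$ have density $C_0p$ on $[0,T]$, and let $b=t_ne^{2U}$. Then $\ex b=C_0t_n$ and $\mathbb P(U<x)\le C_0\varphi(x)$ for all $x>0$. Hence $P\le\ex[b+\gamma\,\#\{i:\mu_i>b\}]\le C_0L_n$.

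For the lower bound, use the same design with the new $T$ and $\nu$. Then~\eqref{eq:equalizer}--\eqref{eq:Lupper} hold with $\kappa=1$ and $C_0$ in place of $\Cs$. Given $k$, put $b'=\mu_{k+1}+2/N$. If $b'<1$, then $\gamma k\ge200>e^{2T}$. If $b'=e^{2u}$ with $0\le u<T$, then $\gamma k\ge\nu((u,T])-1/N=e^{2T}-b'-1/N$. In both cases, and trivially if $b'\ge e^{2T}$, we get $\mu_{k+1}+\gamma k\ge e^{2T}-3/N$. So $P/L_n\to C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(b)]
The first inequality is~\eqref{eq:example}, and the second follows from $L_n\le S_n$. For the third, let $t=t_n$, $\beta_i=(1-\sqrt{t/\mu_i})_+$ and $W=\gamma\sum_i\beta_i^2$, so that $L_n=t+W$. By~\eqref{eq:stationary}, $\beta_1>0$. For $\lambda\ge4t$,
\begin{align}\label{eq:weights}
\frac{\mu_i}{\mu_i+\lambda}\le\frac t\lambda+\frac{27}{25}\beta_i .
\end{align}
This is clear if $\mu_i\le t$. If $s=\sqrt{t/\mu_i}\le2/3$, it follows from~\eqref{eq:cubic}. If $2/3<s<1$, it follows from $(\mu_i-t)/\lambda\le(1-s)(1+s)/(4s^2)\le\frac{15}{16}(1-s)$.

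Put $\Theta=(\gamma nt^2)^{1/3}$ and $\lambda=2\Theta+4t$, so that $\sqrt{\gamma n}\,t/\lambda\le\sqrt\Theta/2$. By~\eqref{eq:weights} and the triangle inequality in $\reals^n$,
\[
F\le\frac\Theta2+t+\Big(\frac{\sqrt\Theta}2+\frac{27}{25}\sqrt W\Big)^2 .
\]
The triangle inequality in $\reals^3$ then gives $\sqrt F\le\sqrt{3\Theta/4}+\frac{27}{25}\sqrt{L_n}$. Next, $\gamma\beta_1^2t^2\le Wt^2\le4L_n^3/27$, so $(3\Theta/4)^3\le nL_n^3/(16\beta_1^2)$. With $z=\sqrt{F/L_n}$ and $m=(n/16)^{1/6}$, we obtain
\[
z\le m\beta_1^{-1/3}+27/25 .
\]
Letting $\lambda\to\infty$ shows $F\le\mu_1$. Hence $z^2\le\mu_1/t$, that is, $\beta_1\ge1-1/z$. If $z\le m+1$, we are done. Otherwise $\beta_1^{-1/3}\le(1+1/m)^{1/3}\le1+1/(3m)$, and $z\le m+\frac13+\frac{27}{25}<m+\frac32$.
\end{proof}

For Theorem~\ref{thm:all} we need, as a tool, a version of Pinsker's lower bound whose remainder can be absorbed by the slack in~\eqref{eq:slack}. Remainders in Pinsker's theorem are studied in~\cite{belitser,allard}. We prove a version that suffices here, without optimizing its constant. The argument is the van Trees method~\cite{gill,belitser}, applied along a surface as in~\cite{jupp}.

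\begin{lemma}\label{lem:lower}
Under Gaussian noise, $R\ge L_n-\frac94\gamma$.
\end{lemma}

\begin{proof}
Rescale so that $\gamma=1$, and work in the eigenbasis. Let $t=t_n$. Set the coordinates of the signal with $\mu_i\le t$ to zero and discard them. For the others, put $\beta_i=1-s_i$ and $a_i=\beta_i/\sqrt{\mu_i}=s_i(1-s_i)/\sqrt t$. By~\eqref{eq:stationary},
\[
\sum a_i=\sqrt t,\qquad a:=\max a_i\le\frac1{4\sqrt t},\qquad\sum(2\beta_i-\beta_i^2)=L_n+t .
\]
Append two dummy coordinates with $a_i=a$ and $\beta_i=0$. Let $A=\diag(a_i)$, $B=\diag(\beta_i)$ and $\tau=\tr A=\sqrt t+2a$. Take
\[
\xi\sim N(0,A^{-1}),\qquad\rho=\|A\xi\|,\qquad\theta=B\xi/\rho,\qquad Y=\theta+Z,
\]
with $Z$ standard normal and independent of $\xi$. The original coordinates satisfy $\sum\theta_i^2/\mu_i\le1$, and the dummy coordinates of $Y$ are pure noise. So $R\ge\ex\|\widehat\theta-\theta\|^2$ for the bounded estimator $\widehat\theta=\ex[\theta\mid Y]$.

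For a vector field $X(\xi)$, write $\delta(X)=\dv X-X^\top A\xi$. Gaussian integration by parts reads
\begin{align}\label{eq:ibp}
\ex[g\,\delta(X)]=-\ex[X^\top\nabla g].
\end{align}
In each use below, $gX$ is locally Lipschitz and both integrands are bounded by polynomials, so the origin causes no difficulty. Let $D=\|A^2\xi\|^2$, $\eta=A^2\xi/\sqrt D$ and $\Pi=I-\eta\eta^\top$. Let $\Pi_i$ be the columns of $\Pi$, and let $d$ be the vector with entries $\delta(\Pi_i)$.

\medskip\noindent\emph{The information inequality:} Since $\Pi\nabla\rho=0$, the derivative of $\theta$ along $\rho\Pi_i$ is $B\Pi_i$, and $\delta(\rho\Pi_i)=\rho d_i$. For a fixed value $y$ of $Y$, apply~\eqref{eq:ibp} with $X=\rho\Pi_i$ and $g=(\widehat\theta_i(y)-\theta_i)e^{-\|y-\theta\|^2/2}$. Integrating over $y$ and summing over $i$,
\[
\ex\big[(\widehat\theta-\theta)^\top(\rho d+\Pi BZ)\big]=\ex\tr(B\Pi).
\]
Also $\ex\|\rho d+\Pi BZ\|^2=J+\ex\tr(B^2\Pi)$, where $J:=\ex[\rho^2\|d\|^2]$. Using $\|v\|^2\ge2v^\top v'-\|v'\|^2$ and $2B-B^2\preceq I$, we get
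\begin{align}\label{eq:vantrees}
R\ge\ex\tr\big((2B-B^2)\Pi\big)-J\ge L_n+t-1-J .
\end{align}

\medskip\noindent\emph{Computing $J$:} Let $Q=\xi^\top A^3\xi-\tr A^2$ and $m=\eta^\top A^2\eta$. The Jacobian of $\eta$ is $\Pi A^2/\sqrt D$, which gives
\[
d=\zeta-A\xi,\qquad\zeta=\frac{(Q+2m)\eta-A^2\eta}{\sqrt D},\qquad
\|\zeta\|^2=\frac{Q^2+2Qm+\|A^2\eta\|^2}D .
\]
Applying~\eqref{eq:ibp} with $X=\Pi_i$ and $g=\rho^2a_i\xi_i$, and using $\ex\rho^2=\tau$, gives
\[
\ex[\rho^2d^\top A\xi]=-\ex[\rho^2\tr(A\Pi)]=-\tau^2+\ex[\rho^2\eta^\top A\eta].
\]
Next take $X=A^2\xi$, for which $\delta(X)=-Q$, and $g=Q\rho^2/D$. The derivatives of $Q$, $\rho^2$ and $D$ along $X$ are $2D\eta^\top A\eta$, $2D$ and $2Dm$. Since $\ex Q=0$, we obtain
\[
\ex[\rho^2(Q^2+2Qm)/D]=2\ex[\rho^2\eta^\top A\eta].
\]
Now $\|d\|^2=\|\zeta\|^2-2d^\top A\xi-\rho^2$ and $\ex\rho^4=\tau^2+2\tr A^2$. Therefore
\[
J=\tau^2-2\tr A^2+\ex\big[\rho^2\|A^2\eta\|^2/D\big].
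\]
Let $\chi$ be the sum of $a\xi_i^2$ over three coordinates with $a_i=a$. It is chi-squared with three degrees of freedom, so $\ex\chi^{-1}=1$. We have $D\ge a^3\chi$ and $\|A^2\eta\|\le a^2$, and $\rho^2-a\chi$ is independent of $\chi$ with mean $\tau-3a$. The last expectation is thus at most $a(\tau-2a)=a\sqrt t$. As $\tr A^2\ge3a^2$, we conclude that $J\le t+5a\sqrt t\le t+5/4$. Insert this in~\eqref{eq:vantrees}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By~\cite{dlm}, the linear minimax risk over an ellipsoid in Gaussian white noise is at most $1.25$ times the minimax risk. That is, $L_n\le1.25R$. Theorem~\ref{thm:main}(a) and $1.25\cdot1.33<5/3$ give the first claim.

Suppose $\mu_{80}\ge4L_n$. Since $L_n\ge t_n$, eighty eigenvalues have $e^{-x}\le1/2$ in the proof of Theorem~\ref{thm:main}(a). By~\eqref{eq:slack}, each of them satisfies $\Cs\varphi(x)-V(x)\ge(1.32-1.1664)/4=0.0384$. As $80\cdot0.0384>3>\frac94\Cs$, Lemma~\ref{lem:lower} gives
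\[
\ex G(b)\le\Cs L_n-3\gamma\le\Cs\big(L_n-\tfrac94\gamma\big)\le\Cs R .
\]
For sharpness, take the designs in the proof of Theorem~\ref{thm:main}(b). For large $N$, \eqref{eq:Lupper} gives $4L_n<5$, while group (iii) supplies more than eighty eigenvalues above $5$. The condition therefore holds, and $S_n/R\ge S_n/L_n\to\Cs$.
\end{proof}

\section{Calculation of the constant}\label{app:constant}

We prove Lemma~\ref{lem:volterra}(b). For $p_0$ as in~\eqref{eq:p0},
\begin{align*}
I_1(x)&:=\int_0^xe^{2u}p_0(u)\,du=210(e^x-1)-40(e^{2x}-1)-130x,\\
I_0(x)&:=\int_0^xp_0(u)\,du=210(1-e^{-x})-65(1-e^{-2x})-80x .
\end{align*}
Put $x_0=0.224$. These formulas give
\[
I_1(x_0)=0.9977\ldots,\qquad I_1(0.225)=1.0052\ldots,\qquad I_0(x_0)=0.7526\ldots .
\]
On $[0,0.225]$ we have $p\ge p_0\ge0$. Hence $T$ exists, $T<0.225$, and $e^{2T}<1.6$.

The function $p1_{[0,T]}-p_01_{[0,x_0]}$ is nonnegative before $T$ and nonpositive after $T$. So its integral against $1-e^{2(u-T)}$ is nonnegative, which says
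\[
1/\Cs\ge I_0(x_0)+e^{-2T}\big(1-I_1(x_0)\big)>0.752 .
\]
Thus $\Cs<1.33$.

For the other direction, let $u\le x_0$. Then $p_0(u)\le50u$. Using $e^{2u}-1\le2ue^{2u}$ and $e^{2u}<1.6$ in~\eqref{eq:second}, we also have $j(u)\le160(2/7)^3u\le4u$. Bounding the Neumann series term by term,
\[
p(u)-p_0(u)\le25\sinh(2u)-50u\le35u^3 .
\]
On $[0,0.225]$, the function $p(u)(1-e^{2(u-x_0)})$ is nonnegative before $x_0$ and nonpositive after $x_0$. Its integral over $[0,T]$ is therefore at most its integral over $[0,x_0]$. This gives
\[
1/\Cs\le I_0(x_0)+e^{-2x_0}\big(1-I_1(x_0)\big)+\int_0^{x_0}70u^3(x_0-u)\,du<0.753+0.002+0.002 ,
\]
and hence $\Cs>1/0.757>1.32$.

\end{document}
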